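\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}

\title{Computing Marginals With Subtraction:\\
Replication Rate $2+o(1)$ in Several Rounds When Extents Are Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\maketitle

\begin{abstract}
We study the communication that MapReduce needs to compute all order-$k$ marginals of an $n$-dimensional data cube. When each dimension has extent $d$ and reducers have size $q=d^m$, one round requires a replication rate of order $(n/m)^k$ for fixed $k$. We show that, with any number of rounds, an algorithm that only merges partial aggregates still needs rate $\Omega(n/(k\log q))$. Subtraction removes this dependence on $n$. For sums modulo an odd prime, and hence for sums of bounded integers, $4k$ rounds achieve a total rate of $2+o(1)$, provided $d\ge n^{1+\delta}$ for a fixed $\delta>0$. The reducers have size $\max\{d,2^{n^{o(1)}}\}$, and the constant 2 is optimal whenever $q<2^{n-k+1}$. For fixed $k$, every $d\ge2$, and $m=(\log n)^{\omega(1)}$, we show that the best rate over any number of rounds is $n^{o(1)}\bigl(1+n/(d+m)\bigr)^k$. The matching lower bounds assume that routing is independent of the data, but allow reducers to compute arbitrary functions. The algorithms also handle unequal extents. Their savings are asymptotic, and appear only for very large $n$.
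\end{abstract}

\section{Background}

\subsection{Marginals}
A {\em data cube} \cite{GBLP} with {\em extents} $d_1,\dots,d_n\ge2$ stores one value in each {\em cell} of $[d_1]\times\dots\times[d_n]$. Fixing all but $k$ coordinates gives a $k$-dimensional {\em subcube}, and the sum of its values is a {\em marginal of order $k$}. We call one-dimensional subcubes {\em lines}. Throughout,
$$N=\prod_i d_i\qquad\text{and}\qquad\sigma=\sum_i\frac1{d_i},$$
so the cube has $N$ cells and $\sigma N$ lines. Logarithms are to base 2 unless another base is shown.

Afrati, Sharma, Ullman, and Ullman \cite{ASUU} asked how many times the average cell must be sent, if all marginals of order $k$ are to be computed by reducers that each receive at most $q$ values. They considered one round, mainly with equal extents $d$ and $q=d^m$. Their algorithms cover the $k$-sets of dimensions by $m$-sets, called {\em handles}, and send a copy of the cube for each handle. Their lower bound is $\binom nk/\binom mk$. It reflects the fact that a small set of cells cannot contain complete lines in many directions through most of its points.

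In one round, it makes no difference whether the aggregation is the sum or, say, the maximum. We shall see that in several rounds the ability to subtract changes the answer.

\subsection{Assumption: Values Are Residues Modulo an Odd Prime}
Values lie in the field $\F=\F_P$, where $P$ is an odd prime, and a {\em word} is one element of $\F$. To sum bounded integers exactly, take $P$ larger than the range of possible answers. None of our bounds depends on $P$.

\subsection{Schemas With Several Rounds}
A {\em schema} consists of reducers arranged in rounds, with a routing that is fixed before the values are seen. It must satisfy the following.
\begin{enumerate}
\item Each reducer receives at most $q$ words. Each of these is the value of a cell, or a word emitted in an earlier round.
\item A reducer may emit any functions of the words it receives.
\item Every required marginal is emitted by some reducer.
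\end{enumerate}
The {\em communication} is the number of words received, summed over all reducers in all rounds. A word delivered twice is counted twice. The {\em replication rate} $r$ is the communication divided by $N$. For one round, these are the mapping schemas of \cite{ADSU,ASUU}.

A schema is {\em cancellation-free} if every word is the aggregate of a nonempty set of cells, its {\em support}, and the support of each emitted word is a union of supports received by that reducer. This describes algorithms that use the aggregation only as an associative and commutative operation. It includes algorithms that compute partial sums, and those that derive one marginal from others of lower order.

\subsection{Results}
Our main result is an algorithm whose communication, for first-order marginals, is about twice the size of the input plus $n^{o(1)}$ times the size of the output.

\begin{theorem}\label{main-th}
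There are functions $\varepsilon=\varepsilon(n)\to0$ and
$$\kappa=\kappa(n)=2^{O((\log n\,\log\log n)^{2/3})}=n^{o(1)}$$
such that the following holds for all large $n$. For every $n$-dimensional cube, every $q\ge\max\{2^\kappa,d_1,\dots,d_n\}$, and every $1\le k\le n$, all marginals of orders $1,\dots,k$ can be computed in $4k$ rounds with
$$r\le(2+\varepsilon+\kappa\sigma)\sum_{j=0}^{k-1}\frac{\sigma^j}{j!}.$$
In particular, if all extents are at least $n^{1+\delta}$ for a fixed $\delta>0$, then $r\le2+o(1)$, even for $k=n$.
\end{theorem}

Reducers of quasipolynomial size suffice if we accept a small power of $n$ in the rate.

\begin{theorem}\label{small-th}
For every $\delta>0$ there is a $C$ such that the following holds for all large $n$. For every $n$-dimensional cube, every $q\ge\max\{2^{(\log n)^C},d_1,\dots,d_n\}$, and every $1\le k\le n$, all marginals of orders $1,\dots,k$ can be computed in $Ck$ rounds with $r\le n^\delta(1+\sigma)^k$.
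\end{theorem}

\begin{theorem}\label{lower-th}
Let all extents equal $d$, and let $1\le k\le n$. Every schema for the marginals of order $k$, with any number of rounds, satisfies the following.
\begin{itemize}
\item[(a)] If $q<2^{n-k+1}$, then $r\ge2-\binom nk/d^k$.
\item[(b)] $r\ge\binom nk/(d+\log_dq)^k$.
\item[(c)] If the schema is cancellation-free, then $r\ge n/(2k\log(2q))$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{opt-cor}
Fix $k$, let $n\to\infty$, and let all extents equal $d=d(n)\ge2$. Let $r^*$ be the least replication rate of a schema for the marginals of order $k$, with reducer size $q$ and any number of rounds.
\begin{itemize}
\item[(a)] If $d\ge n^{1+\delta}$ for a fixed $\delta>0$, and $\max\{2^\kappa,d\}\le q<2^{n-k+1}$, then $r^*=2+o(1)$.
\item[(b)] If $q=d^m$ for an integer $m=(\log n)^{\omega(1)}$, then
$$r^*=n^{o(1)}\Bigl(1+\frac n{d+m}\Bigr)^k.$$
\end{itemize}
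\end{corollary}

\begin{example}
Let $d=n^2$, $m=\lceil\sqrt n\,\rceil$, and $k=3$. One round needs rate $\Omega(n^{3/2})$, by \cite{ASUU}. A cancellation-free schema needs rate $\Omega(\sqrt n/\log n)$, however many rounds it uses. With subtraction, twelve rounds give rate $2+o(1)$, and that is optimal.
\end{example}

\section{Related Work}
The closest work on our problem is \cite{ASUU}. We quote its one-round lower bound for comparison only. The model comes from \cite{ADSU}, which also shows that a second round can lower the communication for matrix multiplication. \cite{NYBR} constructs data cubes in several rounds of MapReduce, with an emphasis on skew and on aggregates that are not algebraic.

\cite{HK} introduced the method of bounding communication by limiting what can be done with a small set of operands. \cite{BKR} and \cite{ABGKR} apply such arguments to contractions of dense tensors. Like Theorem~\ref{lower-th}(c), those bounds restrict the arithmetic that an algorithm may perform. \cite{LMYA} uses coding in MapReduce, but its gain comes from storing inputs at several mappers and multicasting. We charge for every copy and every delivery.

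Our algebraic ingredient is known. Lemma~\ref{fw-lemma} is the construction of Frankl and Wilson \cite{FW}, written for strings instead of sets. Alon \cite{Alon} used it in the form of low-rank representations of complementary graphs over different fields. Recovering a value from a low-rank summary and from its known neighbors is the index-coding decoder of \cite{BBJK}, and \cite{LS} combined that decoder with the use of two fields.

The closest work in technique is that of OpenAI on integer multiplication \cite{OAImult} and Fourier transforms \cite{OAIdft}. These papers apply the Frankl--Wilson identity for triples, address by address, to a batch of arrays, and attach to the arrays subspaces over a second field. We take from them the idea of combining a batch of arrays over one field while organizing their addresses over another. Their network makes a very small saving in the total dimension to be processed, and a recursion of growing depth turns it into a saving in running time. For our purpose the saving must be large, must take a constant number of rounds, and must leave the amount of data almost unchanged. The code of Theorem~\ref{basic-th} is the new construction that provides these properties.

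\section{Handles for Linear Combinations of Cubes}
We make two changes to the notion of a handle. First, we view the cells as the points of a vector space over $\F_2$, and let a handle be any subspace. A reducer that holds one coset of a handle can sum along many more directions than the handle has dimensions. Second, we process a batch of cubes together, each laid out in the vector space along its own axes, and we give handles to linear combinations of the cubes. A sum along a diagonal of one cube can then be used to cancel an unwanted term in a marginal of another.

\subsection{Handle Codes}
A {\em shape} is a nonempty list $(s_1,s_2,\dots)$ of positive integers. A {\em tile} of this shape is a cube with extents $2^{s_1},2^{s_2},\dots$. A {\em handle code} for the shape consists of:
\begin{enumerate}
\item A vector space $V$ over $\F_2$, a finite nonempty set $\mathcal W$, and for each $w\in\mathcal W$ a decomposition $V=\bigoplus_iE_{w,i}$ with $\dim E_{w,i}=s_i$. We call the $E_{w,i}$ the {\em axes} of $w$.
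\item An indexed family of linear {\em forms} $z_\alpha$, with coefficients in $\F$, in variables $x_w$ for $w\in\mathcal W$.
\item For each $\alpha$, a subspace $H_\alpha\subseteq V$, its {\em handle}, and a set $\mathcal B_\alpha$ of nonzero subspaces of $H_\alpha$, its {\em directions}.
\end{enumerate}
We require that, for every $w$ and $i$,
\begin{equation}\label{decode-eq}
x_w\in\operatorname{span}_{\F}\{z_\alpha: E_{w,i}\in\mathcal B_\alpha\}.
\end{equation}
In particular, the forms span all the variables.

The code has {\em parameters} $(W,\rho,h,K)$ if $|\mathcal W|=W$, there are at most $\rho W$ forms, every handle has dimension at most $h$, and for every $\alpha$ and $s$,
$$\bigl|\{E\in\mathcal B_\alpha:\dim E=s\}\bigr|\le K\,\bigl|\{i:s_i=s\}\bigr|.$$

\begin{example}\label{trivial-ex}
Consider the shape with $\nu$ entries, all equal to $s$. Take one variable and one form equal to it. Let the handle be all of $V$, and let the directions be the $\nu$ axes. This {\em trivial code} $\mathcal T(\nu,s)$ has parameters $(1,1,\nu s,1)$.

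If we instead take $\lceil\nu/m\rceil$ copies of the form and give each at most $m$ of the axes, we get parameters $(1,\lceil\nu/m\rceil,ms,1)$. These are the handles that \cite{ASUU} uses for first-order marginals.
\end{example}

\subsection{From Codes to Schemas}

\begin{lemma}\label{schema-lemma}
Suppose a shape has a handle code with parameters $(W,\rho,h,K)$. Consider $W$ tiles of that shape, with $N_0$ cells and $M_0$ lines in all. Their line sums can be computed in three rounds, with reducer size $\max\{\rho W,2^h\}$ and communication at most $(1+\rho)N_0+\rho KM_0$.
\end{lemma}

\begin{proof}
Index the tiles by $\mathcal W$. In tile $w$, identify the values of coordinate $i$ with the elements of $E_{w,i}$, and give the cell $(y_1,y_2,\dots)$ the address $\sum_iy_i\in V$. The tile becomes a function $X_w:V\to\F$, and its lines in dimension $i$ become the cosets of $E_{w,i}$.

{\em Round 1 (encode).} There is a reducer for each $y\in V$. It receives the $W$ values $X_w(y)$, evaluates every form $z_\alpha$ on them, and emits the results $Z_\alpha(y)$. The communication is $N_0$.

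{\em Round 2 (sum).} There is a reducer for each $\alpha$ and each coset of $H_\alpha$. It receives the values of $Z_\alpha$ on that coset. For each $E\in\mathcal B_\alpha$, it emits the sum over each coset of $E$ that it holds. The communication is at most $\rho N_0$.

{\em Round 3 (decode).} There is a reducer for each direction $E$ and each coset $Y$ of $E$. It receives $\sum_{y\in Y}Z_\alpha(y)$ for all $\alpha$ with $E\in\mathcal B_\alpha$, which is at most $\rho W$ words. By Equation~\ref{decode-eq} and linearity, it can emit $\sum_{y\in Y}X_w(y)$ for every $w$ that has $E$ as an axis. The communication is
$$\sum_\alpha\sum_{E\in\mathcal B_\alpha}\frac{|V|}{|E|}\le\rho W\cdot K\sum_i\frac{|V|}{2^{s_i}}=\rho KM_0.$$
Since $\rho\ge1$, all reducers have the stated size.
\end{proof}

\noindent{\bf Aside}: Suppose the forms also had coefficients in $\F_2$. By Equation~\ref{decode-eq}, the spaces $z_\alpha\otimes H_\alpha$ would span every $x_w\otimes E_{w,i}$, and thus all of $\F_2^{\mathcal W}\otimes V$. Counting dimensions gives $\rho h\ge\dim V$, so nothing would be gained over Example~\ref{trivial-ex}. Our codes escape this bound because the values and the addresses have different characteristics.

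\subsection{Two Matrices Over Two Fields}
Let $Q\ge2$ be a power of 2, and let $u\ge2$ be an integer. Define
\begin{equation}\label{param-eq}
g=uQ-1,\qquad\Lambda=\{0,1\}^g,\qquad\lambda=2^g,\qquad A=(2uQ)^Q,\qquad R=(6Q)^u.
\end{equation}

\begin{lemma}[after \cite{FW,Alon}]\label{fw-lemma}
There are an injective map $a:\Lambda\to\F_2^A$ and a $\Lambda\times\Lambda$ matrix $\Phi$ over $\F$, of rank at most $R$, such that:
\begin{enumerate}
\item For every $\xi$, we have $a(\xi)\cdot a(\xi)=1$ and $\Phi(\xi,\xi)=1$.
\item If $\xi\ne\xi'$, then $a(\xi)\cdot a(\xi')=0$ or $\Phi(\xi,\xi')=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A {\em $j$-pattern} is a set of $j$ positions together with a bit for each. There are $2^j\binom gj$ of them. Let $t=t(\xi,\xi')$ be the number of positions in which $\xi$ and $\xi'$ agree. Exactly $\binom tj$ of the $j$-patterns match both strings.

Let $a(\xi)$ be the incidence vector of the $(Q-1)$-patterns that match $\xi$, padded with zeros to length $A$. This vector determines $\xi$, and $a(\xi)\cdot a(\xi')=\binom t{Q-1}\bmod2$. By Lucas's theorem, the product is 1 exactly when $Q$ divides $t+1$. This includes the case $t=g$.

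Next, consider the rational polynomial of degree $u-1$
$$\varphi(t)=\binom{(t+1)/Q-1}{u-1}.$$
It vanishes when $t+1\in\{Q,2Q,\dots,(u-1)Q\}$, and $\varphi(g)=1$. For integer $t$, the upper argument is a $P$-adic integer, since $P$ is odd. Binomial coefficients of $P$-adic integers are $P$-adic integers, so the denominator of $\varphi(t)$ is prime to $P$. We may therefore set $\Phi(\xi,\xi')=\varphi(t(\xi,\xi'))\bmod P$. Properties (1) and (2) follow.

Newton's formula gives $\varphi(t)=\sum_{j<u}\varphi_j\binom tj$. Each $\varphi_j$ is an integer combination of $\varphi(0),\dots,\varphi(j)$, so it too can be reduced modulo $P$. The matrix with entries $\binom{t(\xi,\xi')}j$ is the Gram matrix of the incidence vectors of $j$-patterns. Hence
$$\operatorname{rank}\Phi\le\sum_{j<u}2^j\binom gj\le2^u\Bigl(\frac{eg}u\Bigr)^u\le(2eQ)^u\le R.$$
\end{proof}

\begin{example}
For $Q=u=2$ the strings have length 3, and $\varphi(t)=(t-1)/2$. The two matrices have these entries:
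\begin{center}
\begin{tabular}{c|cccc}
$t$&0&1&2&3\\\hline
$a(\xi)\cdot a(\xi')$&0&1&0&1\\
$\Phi(\xi,\xi')$&$-1/2$&0&$1/2$&1
\end{tabular}
\end{center}
This case is too small to save anything. When $Q=u$ is large, however, $\lambda$ is $2^{Q^2-1}$, while $A$ and $R$ are only $2^{O(Q\log Q)}$.
\end{example}

\subsection{The Basic Code}
We now build a code whose handles have dimension $A$, for tiles with $A+c$ dimensions. The number $c$ can be almost as large as $\lambda/R$ without noticeably increasing the amount of data.

\begin{theorem}\label{basic-th}
For every integer $1\le c\le\lambda$, the shape with $L=A+c$ entries, all equal to 1, has a handle code $\mathcal C$ with parameters
$$\Bigl(\lambda^c,\ \ 1+\frac{cR}\lambda,\ \ A,\ \ \frac\lambda c\Bigr).$$
\end{theorem}

\begin{proof}
All axes and directions will be one-dimensional, so we name them by their nonzero vectors. Let $U=\F_2^A$ and $V=U\oplus\F_2^c$, and let $e_1,\dots,e_c$ be the standard basis of the second summand. Let $\mathcal W=\Lambda^c$.

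Introduce a symbol $*$, with $a(*)=0$. For a list $w=(\xi_1,\dots,\xi_c)$ with entries in $\Lambda\cup\{*\}$, write $w[i\to\xi]$ for the result of replacing its $i$th entry by $\xi$. Define an injective linear map $\gamma_w:U\to V$ by
$$\gamma_w(v)=v+\sum_{j=1}^c\bigl(a(\xi_j)\cdot v\bigr)\,e_j.$$

\smallskip\noindent{\em Axes.} The axes of $w\in\mathcal W$ are the images under $\gamma_w$ of the $A$ standard basis vectors of $U$, together with the $c$ vectors
$$f_{w,i}=\gamma_{w[i\to*]}\bigl(a(\xi_i)\bigr)=\gamma_w\bigl(a(\xi_i)\bigr)+e_i,\qquad1\le i\le c.$$
The second equality uses $a(\xi_i)\cdot a(\xi_i)=1$. The span of these $L$ vectors contains $\gamma_w(U)$, hence every $e_i$, and hence all of $V$. They are therefore a basis.

\smallskip\noindent{\em Forms.} There are two kinds of forms, and each form has a list as its {\em label}.
\begin{enumerate}
\item For each $w\in\mathcal W$, the {\em plain form} $x_w$, with label $w$.
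\item For each list $w^*$ that has exactly one star, say in position $i$, and each $\psi$ in a fixed basis of the row space of $\Phi$, the {\em check form} $\sum_{\xi\in\Lambda}\psi(\xi)\,x_{w^*[i\to\xi]}$, with label $w^*$.
\end{enumerate}
The number of forms is at most $\lambda^c+c\lambda^{c-1}R$.

\smallskip\noindent{\em Handles and directions.} A form with label $w$, starred or not, has handle $\gamma_w(U)$. Its directions are the vectors $\gamma_w(v)$, where $v$ is a standard basis vector of $U$ or lies in $a(\Lambda)$. There are at most $A+\lambda\le(\lambda/c)L$ of them.

\smallskip\noindent{\em Decoding.} Fix $w=(\xi_1,\dots,\xi_c)\in\mathcal W$. Its first $A$ axes are directions of the plain form $x_w$ itself. For the axis $f_{w,i}$, we use $\Phi(\xi_i,\xi_i)=1$ to write
\begin{equation}\label{key-eq}
x_w=\sum_{\xi\in\Lambda}\Phi(\xi_i,\xi)\,x_{w[i\to\xi]}\;-\sum_{\substack{\xi\ne\xi_i\\\Phi(\xi_i,\xi)\ne0}}\Phi(\xi_i,\xi)\,x_{w[i\to\xi]}.
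\end{equation}
The first sum is a combination of the check forms with label $w[i\to*]$. By definition, $f_{w,i}$ is one of their directions. For each $\xi$ in the second sum, Lemma~\ref{fw-lemma} gives $a(\xi)\cdot a(\xi_i)=0$. Thus
$$\gamma_{w[i\to\xi]}\bigl(a(\xi_i)\bigr)=\gamma_{w[i\to*]}\bigl(a(\xi_i)\bigr)=f_{w,i},$$
so $f_{w,i}$ is also a direction of the plain form $x_{w[i\to\xi]}$. This proves Equation~\ref{decode-eq}.
\end{proof}

\subsection{Combining Codes}
The basic code has small handles, but its batch size $\lambda^c$ is exponential in $c$. Tensor powers correct this imbalance: in the $j$th power there are $L^j$ dimensions, while $\log W$ has only been multiplied by $j$.

\begin{lemma}\label{product-lemma}
Suppose shapes $(s_i)$ and $(s'_j)$ have handle codes with parameters $(W,\rho,h,K)$ and $(W',\rho',h',K')$. Then:
\begin{itemize}
\item[(a)] The shape $(s_is'_j)_{i,j}$ has a code, the {\em tensor product}, with parameters $(WW',\rho\rho',hh',KK')$.
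\item[(b)] The concatenation of the shapes has a code, the {\em direct sum}, with parameters $(WW',\rho\rho',h+h',\max\{K,K'\})$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases the variables are $x_w\otimes x'_{w'}$ and the forms are $z_\alpha\otimes z'_{\alpha'}$, with the tensor products taken over $\F$.

For (a), use the space $V\otimes V'$, axes $E_{w,i}\otimes E'_{w',j}$, and handles $H_\alpha\otimes H'_{\alpha'}$, with these products taken over $\F_2$. The directions are $E\otimes E'$ for $E\in\mathcal B_\alpha$ and $E'\in\mathcal B'_{\alpha'}$. Tensoring the two expressions supplied by Equation~\ref{decode-eq} gives the required expression for $x_w\otimes x'_{w'}$. For each $s$ and $s'$, the pairs of directions of dimensions $s$ and $s'$ number at most $KK'$ times the corresponding pairs of axes. Summing over pairs with a given product $ss'$ gives the last parameter.

For (b), use the space $V\oplus V'$, the axes of both $w$ and $w'$, handles $H_\alpha\oplus H'_{\alpha'}$, and directions $\mathcal B_\alpha\cup\mathcal B'_{\alpha'}$. For an axis $E_{w,i}$, express $x_w$ by forms that have this direction, express $x'_{w'}$ by any forms of the second code, and tensor the two expressions. The axes of $w'$ are symmetric.
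\end{proof}

From now on, let $S=\lceil2\log n\rceil$.

\begin{lemma}\label{shape-lemma}
For large $n$, there are an integer $\kappa_0=2^{O((\log n\,\log\log n)^{2/3})}$ and a number $\rho_0=1+o(1)$ with the following property. Every shape with at most $n$ entries, each at most $S$, has a handle code with parameters $(W,\rho_0,\kappa_0,\kappa_0)$, where $W$ divides $2^{\kappa_0}$.
\end{lemma}

\begin{proof}
Choose a power of two $Q$ with $Q^3=\Theta(\log n\,\log\log n)$, and let $u=Q$. By Equation~\ref{param-eq}, $\lambda=2^{Q^2-1}$, and both $A$ and $R$ are $2^{\Theta(Q\log Q)}$. Take $c=\lfloor\lambda/R^2\rfloor$. The basic code $\mathcal C$ then has parameters $(\lambda^c,\,1+1/R,\,A,\,2R^2)$, and $\log L=\Theta(Q^2)$. Consequently
$$\ell=\lfloor\log_Ln\rfloor=O(Q/\log Q).$$

For each $s\le S$, write the number of entries equal to $s$ in base $L$, as $\sum_{j=0}^\ell\nu_{s,j}L^j$. Take the direct sum, over all nonzero digits, of the codes $\mathcal C^{\otimes j}\otimes\mathcal T(\nu_{s,j},s)$. This is a code for the given shape, up to the order of its entries. There are at most $S(\ell+1)$ summands, and $S=O(Q^3)$. By Lemma~\ref{product-lemma}, $W$ is a power of 2, and
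\begin{align*}
\log W&\le S(\ell+1)\,\ell c\log\lambda=2^{O(Q^2)},&\rho&\le(1+1/R)^{S\ell(\ell+1)}=1+o(1),\\
h&\le S(\ell+1)\cdot A^\ell LS=2^{O(Q^2)},&K&\le(2R^2)^\ell=2^{O(Q^2)}.
\end{align*}
These bounds do not depend on the shape, and $Q^2=\Theta((\log n\,\log\log n)^{2/3})$.
\end{proof}

\section{Cubes With Arbitrary Extents}

\subsection{Cutting a Cube Into Batches}
A handle code needs many tiles of the same shape, and we are given one cube. We obtain the tiles by cutting it. A {\em box} is a product of intervals, one in each dimension. We count the lines of a box in every dimension, including dimensions in which its side has length 1.

\begin{lemma}\label{cut-lemma}
Let $b\ge1$ be an integer. A cube with at most $n$ dimensions can be partitioned into boxes, whose side lengths are powers of 2 no larger than $2^S$, so that:
\begin{enumerate}
\item Some of the boxes, called {\em leftover}, have fewer than $b$ sides longer than 1. The rest are divided into {\em batches}, each consisting of $2^b$ boxes with the same side lengths.
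\item The boxes have $M\le(2/n+2S\sigma)N$ lines in all.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $[d_i]$ into as many intervals of length $2^S$ as possible, and cut the remainder according to the binary expansion of its length. There are at most $d_i/2^S+S$ intervals. Their products partition the cube. If a product has at least $b$ sides longer than 1, halve $b$ of those sides, obtaining a batch. Otherwise, it is a leftover box.

Each line of the cube in dimension $i$ has been cut into at most $2(d_i/2^S+S)$ pieces, and these pieces are the lines of the boxes. Since $2^S\ge n^2$,
$$M\le\sum_i\frac N{d_i}\cdot2\Bigl(\frac{d_i}{2^S}+S\Bigr)\le\Bigl(\frac2n+2S\sigma\Bigr)N.$$
\end{proof}

Once we have the line sums of all boxes, one {\em final round} gives the first-order marginals of the cube. It uses one reducer per marginal, of size at most $\max_id_i$, and its communication is $M$. A line of length 1 is a cell and needs no earlier work. We may therefore ignore sides of length 1, and regard every box with more than one cell as a tile.

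\subsection{From First-Order to Higher-Order Marginals}

\begin{lemma}\label{order-lemma}
Let $F$ be nondecreasing. Suppose that, for every cube with at most $n$ dimensions and extents at most $q$, the first-order marginals can be computed in $t$ rounds with reducer size $q$ and rate at most $F(\sigma)$. Then all marginals of orders $1,\dots,k$ of such a cube can be computed in $kt$ rounds with rate at most $F(\sigma)\sum_{j<k}\sigma^j/j!$.
\end{lemma}

\begin{proof}
The marginals that aggregate over a set $J$ of dimensions form a cube with $N\prod_{i\in J}d_i^{-1}$ cells, whose value of $\sigma$ is no larger than the original. For $j=0,\dots,k-1$ in turn, compute in parallel the first-order marginals of all these cubes with $|J|=j$. These are the marginals of order $j+1$. The bound follows from $\sum_{|J|=j}\prod_{i\in J}d_i^{-1}\le\sigma^j/j!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-th}]
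Take any cube with at most $n$ dimensions, and apply Lemma~\ref{cut-lemma} with $b=\kappa_0$. A leftover box has at most $2^{S\kappa_0}$ cells, and we send it to one reducer. For a batch, take the code of Lemma~\ref{shape-lemma}, divide the batch into groups of $W$ tiles, and apply Lemma~\ref{schema-lemma} to each group. Then perform the final round.

These four rounds have communication at most $(1+\rho_0)N+(\rho_0\kappa_0+1)M$. For large $n$ we have $\rho_0\le2$, so
$$r\le1+\rho_0+3\kappa_0\Bigl(\frac2n+2S\sigma\Bigr)=2+\varepsilon+\kappa\sigma,$$
where $\varepsilon=\rho_0-1+6\kappa_0/n$ and $\kappa=6S\kappa_0$. Every reducer before the final round has size at most $2^\kappa$. Lemma~\ref{order-lemma} completes the proof.
\end{proof}

\subsection{Smaller Reducers}
The encoding and decoding reducers of Lemma~\ref{schema-lemma} hold a word from up to every form of the code. We can avoid such reducers by encoding and decoding one tensor factor at a time, at the cost of sending each word about $c$ times.

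\begin{proof}[Proof of Theorem~\ref{small-th}]
We may assume $\delta<1$. Implied constants in this proof depend on $\delta$. Let $\ell=\lceil4/\delta\rceil$, and fix a power of two $Q$ with $\log(6Q)\le Q/(2\ell)$. By Equation~\ref{param-eq}, $R\le\lambda^{1/\ell}$ for every $u$. Let $c=\lceil n^{1/\ell}\rceil$, and take the least $u\ge2$ for which $\lambda^{1-1/\ell}\ge c$. Then
$$cR\le\lambda,\qquad\lambda=O(c^{\ell/(\ell-1)}),\qquad A=(\log n)^{O(1)},\qquad n^{1/\ell}<L=O(c).$$
The basic code $\mathcal C$ has parameters $(W,2,A,K)$, with $W=\lambda^c$ and $K=\lambda/c$. Note that $K^\ell=O(c^2)$.

Take any cube with at most $n$ dimensions, and apply Lemma~\ref{cut-lemma} with $b=\ell c\log\lambda=O(c\log n)$. In a leftover box, use one reducer for each line longer than 1. Each cell is then sent fewer than $b$ times.

In a batch, for each $s$, divide the dimensions of side $2^s$ into {\em blocks} of sizes $L^j$ with $0\le j<\ell$, according to the base-$L$ expansion of their number. There are at most $S\ell L$ blocks, and we treat them separately and in parallel. Consider one block. Fixing the coordinates outside it cuts the batch into tiles with $L^j$ dimensions of extent $2^s$. Their number is a multiple of $2^b$, and hence of $W^j$. We apply Lemma~\ref{schema-lemma} with the code $\mathcal C^{\otimes j}\otimes\mathcal T(1,s)$. Its summing round has reducer size at most $2^{SA^\ell}$ and communication $O(1)$ per cell. We replace the other two rounds as follows.

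\smallskip\noindent{\em Encoding.} The plain forms of $\mathcal C$ need no computation. Its check forms can be computed in one round, with a reducer of size $\lambda$ for each starred label. Each variable is sent $c$ times. The encoding map of $\mathcal C^{\otimes j}$ is the $j$th tensor power of that of $\mathcal C$, and we apply its factors in $j$ rounds. Each factor at most doubles the number of words, so the communication is $O(c)$ per cell.

\smallskip\noindent{\em Decoding.} For a direction $E$ of $\mathcal C$, let $I_E$ be the set of forms that have direction $E$, and let $O_E$ be the set of $w$ that have $E$ as an axis. Then
\begin{equation}\label{count-eq}
\sum_E|O_E|=WL\qquad\text{and}\qquad\sum_E|I_E|\le2K\cdot WL.
\end{equation}
The proof of Theorem~\ref{basic-th} gives a matrix $\Delta_E$, with rows $O_E$ and columns $I_E$, that recovers those variables from those forms. Each row has at most $\lambda+R$ nonzero entries.

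Each column has at most $c+1$ nonzero entries. To see why, note that if $f_{w,i}$ spans $E$, then its component $a(\xi_i)$ in $U$ determines $\xi_i$. The label of any form used in Equation~\ref{key-eq} determines the other entries of $w$. So, for given $E$ and $i$, a form is used for at most one $w$. A plain form may be used once more, for one of its own first $A$ axes.

Thus $\Delta_E$ can be applied in one round, with one reducer per row, sending each word at most $c+1$ times. For a direction $E_1\otimes\dots\otimes E_j\otimes\F_2^s$ and one of its cosets, decoding consists of applying $\Delta_{E_1}\otimes\dots\otimes\Delta_{E_j}$ to the coset sums indexed by $I_{E_1}\times\dots\times I_{E_j}$. We again use one round per factor. All these directions have the same number $\Gamma$ of cosets. By Equation~\ref{count-eq}, after $t$ factors the number of words for one group of $W^j$ tiles is at most
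$$\Gamma\Bigl(\sum_E|O_E|\Bigr)^t\Bigl(\sum_E|I_E|\Bigr)^{j-t}\le(2K)^j\cdot\Gamma(WL)^j.$$
Here $\Gamma(WL)^j$ is the number of lines in the group. Decoding therefore costs $O(cK^\ell)=O(c^3)$ per line.

\smallskip
Each line of a box is handled by at most one block. Adding the final round, we have at most $2\ell$ rounds and communication
$$bN+O(S\ell L\cdot c)N+O(c^3)M=O(c^3\log n)(1+\sigma)N.$$
For large $n$, this is at most $n^\delta(1+\sigma)N$. All reducers before the final round have size $2^{(\log n)^{O(1)}}$. Now apply Lemma~\ref{order-lemma}, and use $\sum_{j<k}\sigma^j/j!\le(1+\sigma)^{k-1}$.
\end{proof}

\section{Lower Bounds for Any Number of Rounds}
In this section all extents equal $d$. Reducer $i$ receives $q_i\le q$ words, so $\sum_iq_i=rN$. Every cell affects some marginal, and therefore $r\ge1$.

\subsection{The Constant 2 Is Optimal}
We need a standard fact about the support of a function whose marginals vanish.

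\begin{lemma}\label{support-lemma}
If a cube is not identically zero and all its marginals of order $k$ are zero, then at least $2^{n-k+1}$ of its cells are nonzero.
\end{lemma}

\begin{proof}
Suppose there are fewer. Start with the whole cube. While the current subcube has more than one nonzero cell, choose a coordinate on which those cells disagree, and fix it to the least frequent value that occurs among them. Each step keeps at least one and at most half of these cells. After at most $n-k$ steps exactly one remains, so the current subcube has a nonzero sum. But that subcube is a disjoint union of $k$-dimensional subcubes, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower-th}(a)]
Assign each marginal to one reducer that emits it, and let $o_i$ be the number assigned to reducer $i$. Call a cell {\em private} to reducer $i$ if it is sent to that reducer and to no other. Let $p_i$ be the number of such cells. Let $t_i$ be the number of words emitted by reducer $i$ that are sent on to other reducers.

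Fix $i$, and set all cells that are not private to it to zero. Since $p_i<2^{n-k+1}$, Lemma~\ref{support-lemma} shows that the $P^{p_i}$ assignments to the private cells give different lists of marginals. By induction on the rounds, the $t_i$ words determine everything that the other reducers receive. Together with the $o_i$ assigned marginals, they determine the whole list. Hence $p_i\le t_i+o_i$.

Every cell that is not private to a reducer is sent at least twice. Counting also the emitted words that are sent, we obtain
$$rN\ge2N-\sum_ip_i+\sum_it_i\ge2N-\sum_io_i=2N-\binom nkd^{n-k}.$$
\end{proof}

\subsection{An Isoperimetric Inequality for Rank}
The lower bound of \cite{ASUU} counts the subcubes contained in a set of $q$ cells. A reducer that receives arbitrary words is limited only by the rank of the marginals it emits. We therefore count the subcubes in a vector space of given dimension. The proof uses the same division into slices as \cite{ADSU,ASUU}. For $D\ge1$, let
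$$\beta(D)=1+\frac{\log_dD}d.$$

\begin{lemma}\label{rank-lemma}
Suppose the indicator vectors of a family of $k$-dimensional subcubes of $[d]^n$ span a space of dimension $D\ge1$ over $\F$. Then the family has at most $D\beta(D)^k$ members.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $k$ at once.

\noindent{\small BASIS}: If $k=0$, the indicator vectors are independent and the claim holds. This includes the case $n=0$.

\noindent{\small INDUCTION}: Let $k\ge1$. The members that fix the first coordinate to $j$ give $k$-dimensional subcubes of $[d]^{n-1}$. Let their span be $V_j$, of dimension $D_j$. The members that aggregate over the first coordinate give $(k-1)$-dimensional subcubes of $[d]^{n-1}$. Let their span be $V_*$, of dimension $D_*$.

The span of the whole family is the sum of $V_1\oplus\dots\oplus V_d$ and $\{(v,\dots,v):v\in V_*\}$. Put $T=\sum_jD_j$ and $\mu=\dim(V_*\cap V_1\cap\dots\cap V_d)$. Then
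$$D=T+D_*-\mu,$$
and both $T$ and $D_*$ are at most $D$. In what follows, terms for spaces of dimension zero are omitted. We claim that
\begin{equation}\label{entropy-eq}
\sum_jD_j\log_d\frac D{D_j}\ge\sum_jD_j\log_d\frac T{D_j}\ge d\mu.
\end{equation}
If $T=0$, all three quantities are zero. Otherwise, since every $D_j\ge\mu$, the distribution $(D_j/T)_j$ is a mixture that gives weight $d\mu/T$ to the uniform distribution on $[d]$. By concavity, its entropy to base $d$ is at least $d\mu/T$, which proves the claim.

Equation~\ref{entropy-eq} gives $\sum_jD_j\beta(D_j)\le T\beta(D)-\mu$. By the inductive hypothesis, the size of the family is at most
\begin{align*}
\sum_jD_j\beta(D_j)^k+D_*\beta(D_*)^{k-1}
&\le\beta(D)^{k-1}\Bigl(\sum_jD_j\beta(D_j)+D_*\Bigr)\\
&\le\beta(D)^{k-1}\bigl(T\beta(D)+D_*-\mu\bigr)\le D\beta(D)^k.
\end{align*}
The last step uses $D_*\ge\mu$ and $\beta(D)\ge1$.
\end{proof}

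\begin{proof}[Proof of Theorem~\ref{lower-th}(b)]
Suppose the marginals of order $k$ emitted by reducer $i$ have rank $D$. As the cube varies, they take $P^D$ joint values. They are functions of $q_i$ words, so $D\le q_i$. By Lemma~\ref{rank-lemma}, there are at most $q_i\beta(q)^k$ of them. Summing over the reducers gives $\binom nkd^{n-k}\le rd^n\beta(q)^k$, and $d\beta(q)=d+\log_dq$.
\end{proof}

\subsection{Cancellation Is Necessary}

\begin{proof}[Proof of Theorem~\ref{lower-th}(c)]
For reducer $i$, form a set $X_i$ of cells as follows. From each support of size 1 that it receives, take the only cell. From each larger support that it receives, take two distinct cells. Then $|X_i|\le2q_i$.

Let $x$ be a cell and $J$ a set of $k$ dimensions. Say that a set $X$ {\em serves} $(x,J)$ if it contains $x$ and another cell that agrees with $x$ outside $J$. We claim that some $X_i$ serves $(x,J)$. Let $B$ be the subcube through $x$ that aggregates over $J$. Consider the emitted words whose support contains $x$, lies in $B$, and has at least two cells. The marginal of $B$ is one such word. Choose one from the earliest possible round, and let reducer $i$ emit it. Its support is a union of received supports, all within $B$. One of them contains $x$, and by our choice of round it equals $\{x\}$. Another contains a cell different from $x$, and so contributes to $X_i$ a cell of $B$ different from $x$. This proves the claim.

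Now we bound the number of pairs served by a nonempty set $X$. Let $Y$ be a uniformly random cell of $X$, and let $Y_{\bar J}$ be its coordinates outside $J$. Write $\Ent$ for Shannon entropy. The conditional entropy $\Ent(Y\mid Y_{\bar J})$ is the expected logarithm of the number of cells of $X$ that agree with $Y$ outside $J$. It is therefore at least the fraction of $x\in X$ for which $X$ serves $(x,J)$.

Shearer's inequality \cite{CGFS} says that if a random set of coordinates contains each coordinate with probability at least $\theta$, then the expected entropy of the projection of $Y$ onto that set is at least $\theta\Ent(Y)$. Here $\theta=1-k/n$, so the average of $\Ent(Y\mid Y_{\bar J})$ over $J$ is at most $(k/n)\log|X|$. Thus $X$ serves at most $\binom nk\frac kn|X|\log|X|$ pairs. All $\binom nkN$ pairs are served, so
$$N\le\frac kn\sum_i2q_i\log(2q)=\frac{2k\log(2q)}n\,rN.$$
\end{proof}

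\subsection{The Optimal Replication Rate}

\begin{proof}[Proof of Corollary~\ref{opt-cor}]
In (a) we have $\sigma=n/d\le n^{-\delta}$. Theorem~\ref{main-th} gives $r^*\le2+o(1)$, and Theorem~\ref{lower-th}(a) gives $r^*\ge2-\sigma^k$.

For (b), the lower bound follows from $r^*\ge1$ and Theorem~\ref{lower-th}(b), with a constant that depends only on $k$. For the upper bound there are two cases. If $m<d$, then $\sigma\le2n/(d+m)$, and Theorem~\ref{small-th} applies for every fixed $\delta>0$ once $n$ is large. If $m\ge d$, ordinary handles suffice. Divide the dimensions into $G=\lceil n/\lfloor m/k\rfloor\rceil$ groups of size at most $m/k$, and use each nonempty union of at most $k$ groups as a handle. This is a one-round schema with rate at most $G^k=O_k\bigl((1+n/(d+m))^k\bigr)$.
\end{proof}

\section{Conclusions and Open Problems}
The need to send a cube about $n/\log q$ times is a property of algorithms that never cancel. For sums, with extents at least $n^{1+\delta}$ and reducers of size $\max\{d,2^{n^{o(1)}}\}$, all marginals can be had for about the cost of sending the cube twice. For equal extents, fixed $k$, and $m=(\log n)^{\omega(1)}$, we have determined the multi-round tradeoff to within a factor $n^{o(1)}$. It has the same form as the one-round tradeoff, with $m$ replaced by $d+m$.

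We have not settled the case of very small reducers. For example, let $k=1$ and $d=n^2$, and let $m$ be a large constant. We do not know whether the rate can be $O(n^{1-\delta})$ for some $\delta>0$. It is also open whether the factor $n^{o(1)}$ in Corollary~\ref{opt-cor}(b) can be replaced by a constant. The first case to decide is $k=1$ and $d=n$.

Finally, our algorithms save communication, and we make no claim that they save arithmetic. The codes also begin to pay only for values of $n$ far beyond any real data cube. It would be interesting to know the least $n$ for which cancellation helps.

\end{document}
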